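# Sharp Limits for Interaction Pursuit: Dimensionality and Hidden Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction pursuit (IP), due to Fan, Kong, Li and Lv, screens pairwise interactions at a cost linear in the number $p$ of covariates. Its sure screening theorem requires a marginal signal for every important variable and, for sub-Gaussian covariates, at best $\log p=o(n^{1/7})$. We find the exact dimension exponent of IP for all tail indices and all signal and sparsity levels covered by that theorem. In particular, $1/7$ becomes $1$. A median version of IP needs no sparsity and reaches the largest range available to any procedure. We then determine how far the marginal signal condition can be relaxed. For dependent covariates with tails of order $\exp(-t^\alpha)$, an envelope procedure with cost linear in $p$ recovers of order $(\log n)^{2/\alpha}$ interactions that have no marginal signal, along with polynomially many other terms. For $\alpha\le2$, no stepwise procedure improves this order.

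*Running title*: Limits of Interaction Pursuit

## 1. Introduction

Risk factors often act in combination, and a variable with no effect of its own may matter through its partners (Cordell, 2009). In a large study, even one pass over all pairs of covariates can be too expensive. It is therefore useful to know how many covariates a method with cost linear in $p$ can handle, and how much each important variable must reveal by itself.

Several approaches limit the search by structural assumptions. Hao and Zhang (2014) used heredity, Jiang and Liu (2014) used normality, and Andoni et al. (2014) used independent covariates. Yu et al. (2019) and Wang et al. (2021) allowed broader designs but examined all pairs. The search of Thanei et al. (2018) costs a power of $p$ between one and two, depending on the signal. The sketching method of Yang et al. (2019) assumes a bound on the Frobenius norm of the whole $p\times p$ gradient.

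Our starting point is the interaction pursuit of Fan, Kong, Li and Lv (2016), hereafter FKLL. They considered the model
$$
Y=f(\mathbf x)+\varepsilon,\qquad f(\mathbf x)=\beta_0+\sum_{j}\beta_jX_j+\sum_{k<\ell}\gamma_{k\ell}X_kX_\ell, \tag{1}
$$
where $\varepsilon$ is centered and independent of $\mathbf x=(X_1,\dots,X_p)^T$, and ranked variables by $\mathrm{corr}(X_k^2,Y^2)$. For sub-Gaussian covariates and marginal signals of order $n^{-\kappa}$, their Theorem 1 allows at most $\log p=o(n^{(1-2\kappa)/7})$. Kong et al. (2017) obtained the exponent $(1-2\kappa)/5$ for a distance correlation utility, under its own marginal signal condition. Both fall well short of the exponent $1-2\kappa$ of Fan and Lv (2008) for linear models.

We strengthen the theorem of FKLL in three ways. First, we find the exact dimension exponent of the unmodified procedure. Second, we show that $1-2\kappa$ is the optimal exponent over all procedures and can be attained without sparsity. Third, we identify how quickly the number of interactions with no marginal signal may grow.

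Some of our ingredients are known. Kuchibhotla and Chakrabortty (2022) gave sharp inequalities for averages with the tails considered here, although the exact exponent also depends on the self-normalization in IP. Taking medians over blocks goes back to Nemirovsky and Yudin (1983), and Ma et al. (2022) used robust estimates for screening. The idea that an extreme response points to large relevant covariates is taken from Chen and Meka (2020), who studied isotropic Gaussian designs.

Section 2 treats screening under marginal signals, Section 3 treats selection without them, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2. Interaction screening

We observe $n$ independent copies $(\mathbf x_i,y_i)$ from (1), with $EX_j=0$ and $EX_j^2=1$. Let $\mathcal I=\{(k,\ell):\gamma_{k\ell}\ne0\}$, and let $\mathcal A$ be the set of variables appearing in $\mathcal I$. Put $\mathcal B=\{j\geq1:\beta_j\neq0\}$ and $\mathcal M=\mathcal A\cup\mathcal B$.

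The letters $c,C$ denote positive constants that may change between appearances. An event has *overwhelming probability* if it fails with probability $O(n^{-D})$ for every $D$.

### 2.1. The procedure and its conditions

IP uses the utilities
$$
\omega_k=\mathrm{cov}(X_k^2,Y^2)/\{\mathrm{var}(X_k^2)\}^{1/2},\qquad \omega_j^*=E(X_jY).
$$
Let $\widehat\omega_k$ and $\widehat\omega_j^*$ be their plug-in estimates, with $0/0=0$. The conditions of FKLL are as follows.

**Condition 1.** $|\mathcal I|=O(n^{\xi_1})$ and $|\mathcal B|=O(n^{\xi_2})$ with $0\le\xi_1,\xi_2<1$, and the coefficients in (1) are uniformly bounded.

**Condition 2.** For some $\alpha,\alpha_2,c_1>0$, all $j$ and all $t>0$,
$$P(|X_j|>t)\le c_1e^{-t^{\alpha}/c_1},\qquad P(|\varepsilon|>t)\le c_1e^{-t^{\alpha_2}/c_1},\qquad \mathrm{var}(X_j^2)\ge c.$$

**Condition 3.** For some $c_2>0$ and $0\le\kappa_1,\kappa_2<1/2$, we have $|\omega_k|\ge2c_2n^{-\kappa_1}$ on $\mathcal A$ and $|\omega_j^*|\ge 2c_2n^{-\kappa_2}$ on $\mathcal B$.

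Write $\xi=\max(\xi_1,\xi_2)$ and $\kappa=\max(\kappa_1,\kappa_2)$. IP retains
$$
\widehat{\mathcal A}=\{k:|\widehat\omega_k|\ge c_2n^{-\kappa_1}\},\qquad
\widehat{\mathcal B}=\{j:|\widehat\omega_j^*|\ge c_2n^{-\kappa_2}\}. \tag{2}
$$
It returns $\widehat{\mathcal M}=\widehat{\mathcal A}\cup\widehat{\mathcal B}$ and the set $\widehat{\mathcal I}$ of all pairs from $\widehat{\mathcal A}$.

Let $\lambda$ and $\lambda_*$ be the largest eigenvalues of the correlation matrices of $(X_j)$ and $(X_j^2)$. The conclusion of FKLL is that, for a suitable $C$, the event
$$
\mathcal E=\Big\{\mathcal I\subset\widehat{\mathcal I},\ \ \mathcal M\subset\widehat{\mathcal M},\ \ |\widehat{\mathcal I}|\le Cn^{4\kappa_1}\lambda_*^2,\ \ |\widehat{\mathcal M}|\le C(n^{2\kappa_1}\lambda_*+n^{2\kappa_2}\lambda)\Big\}
$$
has probability tending to one. They require $EY^4=O(1)$ and $\log p=o(n^{\zeta_0})$, where
$$
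\zeta_0=\alpha\min\Big\{\frac{1-2\kappa_1-4\xi_1}{12+\alpha},\frac{1-2\kappa_1-4\xi_2}{8+\alpha},\frac{1-2\kappa_2-2\xi_1}{6+\alpha},\frac{1-2\kappa_2-2\xi_2}{4+\alpha}\Big\}>0 .
$$

### 2.2. The exact range of sure screening

Put $\alpha'=\min(\alpha,4)$ and $\alpha''=\min(\alpha,4/3)$. Define
$$
\zeta_1=1-(4-\alpha')\xi-\big(1+|1-\alpha'/2|\big)\kappa_1,\qquad
\zeta_2=\begin{cases}\alpha(1-\kappa_2-\xi),&\alpha\le1,\\ 1-\alpha''\kappa_2-(4-3\alpha'')\xi,&\alpha>1,\end{cases}
$$
and
$$\zeta^*=\min\{1-2\kappa,\ \zeta_1,\ \zeta_2\}.$$

**Theorem 1.** *Let $2\kappa_1+4\xi<1$.*

*(a) Assume Conditions 1–3 and $EY^4=O(1)$. If $\log p=O(n^\zeta)$ with $0<\zeta<\zeta^*$, then $\mathcal E$ has overwhelming probability.*

*(b) Let $\zeta>\zeta^*$ and $p=\lceil\exp(n^\zeta)\rceil$. For sufficiently small $c_2$, there are models satisfying Conditions 1–3, $EY^4=O(1)$ and $\lambda+\lambda_*=O(n^\xi)$ in which $P(\mathcal E)\to0$. Indeed, with probability tending to one, IP misses a variable in $\mathcal M$ or retains more than $p^{1/2}$ variables.*

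The exponent $\zeta^*$ is strictly larger than $\zeta_0$ whenever the theorem of FKLL applies. For sub-Gaussian covariates,
$$
\zeta^*=\min\{1-2\kappa_1,\ 1-2\kappa_2,\ 1-\kappa_1-2\xi\}.
$$
With bounded sparsity and constant signals this equals $1$, whereas $\zeta_0=1/7$.

The proof does not require $\widehat\omega_k$ to be accurate for every $k$. Important variables are few, so their columns contain no very large entries. For the other variables an upper bound suffices, and very large entries inflate the denominator of $\widehat\omega_k$ as well as its numerator.

### 2.3. The optimal range over all procedures

The terms $\zeta_1$ and $\zeta_2$ come from the plug-in estimates and can be removed. Let $L=\log p+(\log n)^2$, and let $J$ be the smallest odd integer not below $8L$. Form $J$ disjoint blocks of size $\lfloor n/J\rfloor$. Let $\widetilde\omega_k$ and $\widetilde\omega_j^*$ be the medians of the blockwise plug-in estimates. The cost remains $O(np)$.

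Set $\rho_n=1$ if $\max_kE(X_k^4Y^4)=O(1)$, and $\rho_n=(\log n)^{2/\alpha}$ otherwise.

**Theorem 2.** *(a) Assume Condition 2, $EY^4=O(1)$ and $\rho_n^2\log p=o(n^{1-2\kappa})$. With overwhelming probability,*
$$
\max_k|\widetilde\omega_k-\omega_k|+\max_j|\widetilde\omega_j^*-\omega_j^*|\le C\rho_n(L/n)^{1/2}=o(n^{-\kappa}). \tag{3}
$$
*If Condition 3 also holds and the medians are used in (2), then $\mathcal E$ has overwhelming probability.*

*(b) Suppose that $(\log p)/n^{1-2\kappa}\to\infty$. There is a family of models satisfying Conditions 1–3, each with one important term, $EY^4=O(1)$, $\rho_n=1$ and $\lambda,\lambda_*\le2$, such that every estimator $\widehat{\mathcal M}$ satisfies*
$$\min_{P\text{ in the family}}P\big(\mathcal M\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le p^{1/2}\big)\to0 .$$

Part (a) does not use Condition 1. When $\rho_n=1$, its proof needs only $\max_kEX_k^8=O(1)$ in place of the tail bounds. Part (b) holds for every $\alpha$ and $\alpha_2$ and places no limit on computation.

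## 3. Interaction selection without marginal signals

Dependence can defeat Condition 3 even for a single strong interaction. Let $(X_1,X_2)$ be standard normal with probability $1/2$, and otherwise uniform on the four points $(\pm\sqrt{10},0)$, $(0,\pm\sqrt{10})$. Then $EX_1^2=3$, $E(X_1^2X_2^2)=1/2$ and $E(X_1^4X_2^2)=3/2$. For $Y=X_1X_2+\varepsilon$, both utilities vanish for both variables, and standardizing does not change this. We now ask how many such interactions a model may contain.

### 3.1. An envelope procedure

**Condition 4.** There is a fixed positive nonincreasing function $\phi$ with the following property. For each $k\ne\ell$ there is a probability measure $\nu_{k\ell}$ such that the joint law of $X_k$, $X_\ell$ and the remaining covariates is at least
$$\phi(|u|)\,\phi(|v|)\,du\,dv\,\nu_{k\ell}(d\mathbf w).$$

Suppose, for example, that $\mathbf x=\mathbf d+\mathbf e$, where $\mathbf d$ and $\mathbf e$ are independent and centered. Let $\mathbf e$ have independent coordinates with densities at least $\phi_0(|t|)$, for a positive nonincreasing $\phi_0$. The event $\max(|d_k|,|d_\ell|)\le2$ has probability at least $1/2$. Conditioning on it gives Condition 4 with $\phi(t)=\phi_0(t+2)/\sqrt2$, whatever the dependence in $\mathbf d$. This covers Gaussian designs with eigenvalues bounded below. The condition also holds for any mixture giving fixed weight to such a design.

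The procedure starts from a set $\mathcal S$ of variables, which may be empty or may come from Section 2. Interactions meeting $\mathcal S$ are fitted directly. The others are bounded through $|X_kX_\ell|\le(X_k^2+X_\ell^2)/2$, which involves only $p$ features.

Fix tuning parameters $U\ge2$ and $R,B,\mu>0$, and let $\bar X_j$ be $X_j$ clipped to $[-U,U]$. The *dictionary* for a set of pairs consists of $1$, all $\bar X_j$, and the products $\bar X_k\bar X_\ell$ over those pairs. We denote its feature vector by $\mathbf z$. Write $[\mathcal S]$ for the set of pairs meeting $\mathcal S$. Each minimization below uses the Frank–Wolfe iteration of Lemma 2, started at zero.

1. With the dictionary for $[\mathcal S]$ and $\eta=2\log(2n)/B$, run $K=\lceil32U^4(1+R/B)^2\log(2n)\rceil$ iterations on
$$
\Phi(\boldsymbol\theta,\mathbf a)=\frac1\eta\log\sum_{i=1}^n\sum_{\pm}\exp\Big[\eta\Big\{\pm(y_i-\boldsymbol\theta^T\mathbf z_i)-\sum_ja_j\bar X_{ij}^2\Big\}\Big]
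$$
over $\|\boldsymbol\theta\|_1\le R$, $\mathbf a\ge0$, $\|\mathbf a\|_1\le B$. Set $\widehat{\mathcal C}=\{j:\widehat a_j>B/U^2\}$.

2. With the dictionary for $[\mathcal S\cup\widehat{\mathcal C}]$, run $K'=\lceil R^2U^4\mu^{-2}\log n\rceil$ iterations on the mean squared residual over $\|\boldsymbol\theta\|_1\le R$. Let $\widetilde{\mathcal I}$ contain the pairs whose coefficients have magnitude at least $\mu/2$.

3. Repeat the fit in step 2 with the dictionary for $\widetilde{\mathcal I}$. Let $\widetilde{\mathcal M}$ contain the variables in $\widetilde{\mathcal I}$ and those whose main effects have magnitude at least $\mu/2$.

Since $|\widehat{\mathcal C}|\le U^2$, the cost is $O\{(K+K')(|\mathcal S|+U^2)np\}$. In the theorem below, this is $p$ times a polynomial in $n$ and $|\mathcal S|$.

### 3.2. Exact recovery

Let $\mathcal V$ be a nonrandom set with $P(\mathcal V\subset\mathcal S)\to1$. We call $\mathcal H=\mathcal I\setminus[\mathcal V]$ the set of *hidden interactions*. If $\mathcal S$ is the output of median IP, then under the assumptions for (3) we may take for $\mathcal V$ all variables that meet either signal bound in Condition 3.

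Let $R\asymp n^\xi$ bound the sum of the absolute coefficients in (1). Suppose that, for some $\kappa_0\ge0$, the number $\mu\asymp n^{-\kappa_0}$ bounds $|\gamma_{k\ell}|$ from below on $\mathcal I$ and $|\beta_j|$ from below on $\mathcal B\setminus\mathcal A$. Put $b=(2c_1\log n)^{1/\alpha_2}$.

**Theorem 3.** *Assume Conditions 1 and 4, the error tail bound in Condition 2, and $\log p=O(n^\zeta)$ with $\zeta>0$. Then $P(\widetilde{\mathcal I}=\mathcal I,\ \widetilde{\mathcal M}=\mathcal M)\to1$ in each of the following cases.*

*(a) Condition 2 holds, $\phi(t)=c\exp(-t^\alpha/c)$, $\zeta<1-2\xi-4\kappa_0$, $U=(\log n)^{2/\alpha}$, and*
$$
\max\Big\{b,\sum_{\mathcal H}|\gamma_{k\ell}|\Big\}\le B\le c_*(\log n)^{2/\alpha}\min_{\mathcal H}|\gamma_{k\ell}| \tag{4}
$$
*for a sufficiently small constant $c_*>0$. The minimum over an empty set is infinite.*

*(b) For some $q>4$, $P(|X_j|>t)\le Ct^{-q}$ for all $j$ and $t>0$, and $\phi(t)=c(1+t)^{-q-1}$. Moreover, $\mathcal S=\emptyset$, $U=n^{(1+\xi)/q}\log n$, $B=R+b$, and*
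$$\zeta<1-4(1+\xi)/q-q(\xi+\kappa_0).$$

When $\alpha_2>\alpha/2$, condition (4) permits a constant multiple of $(\log n)^{2/\alpha}$ hidden interactions with coefficients of constant order. The other terms may be polynomially many and polynomially weak. With the Student-type tails of part (b), the hidden interactions themselves may be polynomially many and polynomially weak. Neither part assumes heredity or Condition 3.

### 3.3. Sharpness of the number of hidden interactions

A *stepwise procedure* selects one variable at each step. It scores every unselected column by the same function of that column, the response vector and the columns already selected. It then takes the highest score, breaking ties by an independent random ordering. The score function is arbitrary and may change between steps, and the output is a subset of the selected variables.

This class includes marginal ranking by any utility, iterated screening on residuals, and forward selection under heredity. With ties broken suitably, it also includes the envelope procedure with $\mathcal S=\emptyset$. Each coordinate chosen in a Frank–Wolfe iteration involves at most one new variable, so $2K+2K'$ steps suffice.

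**Theorem 4.** *Let $0<\alpha\le2$. There are an integer $h_0$ and a constant $C$, depending only on $\alpha$, with the following property. For $n\ge2$ and every multiple $h$ of $h_0$ with $C(\log n)^{2/\alpha}\le h\le p/4$, there is a design such that:*

*(a) It satisfies the covariate part of Condition 2, and Condition 4 with $\phi(t)=c\exp(-t^\alpha/c)$. The constants depend only on $\alpha$.*

*(b) If $Y=\gamma\sum_{j=1}^hX_{2j-1}X_{2j}+\varepsilon$, with any $\gamma\neq0$ and any error law, then every stepwise procedure with $N$ steps selects a member of $\mathcal M$ with probability at most $4hN/p+1/n$.*

Thus, for $\alpha\le2$, $\alpha_2>\alpha/2$ and $\log p\asymp n^\zeta$ with $0<\zeta<1$, the order $(\log n)^{2/\alpha}$ is exact for procedures with polynomially many steps and interactions of unit size. Below a small multiple of it, the whole model can be recovered. Above a large multiple, there are designs in which no important variable is found. For sub-Gaussian covariates the transition occurs at order $\log n$.

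## 4. Discussion

We have determined the dimension exponent of IP, the best exponent for any procedure under the same signal condition, and the order of the number of hidden interactions that stepwise methods can recover.

Several questions remain open. Theorem 1 does not cover the boundary $\zeta=\zeta^*$. We do not claim that the dimension ranges in Theorem 3 are optimal. Its tuning parameters, like the thresholds in (2), depend on unknown constants, and Condition 4 excludes bounded or discrete covariates. Theorem 4 concerns stepwise procedures and is not a lower bound for all algorithms with cost linear in $p$. Finite-sample performance has not been studied here.

# Supplementary Material

Appendix A proves the theorems, and Appendix B contains the lemmas. We write $P_n$ for a sample average, and $\mathrm{var}_n$, $\mathrm{cov}_n$ for sample variances and covariances. The notation $A\lesssim A'$ means $A\le C(\log n)^CA'$. Outside Section A.5, $n$ is taken sufficiently large.

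## Appendix A: Proofs of Theorems 1–4

### A.1. Proof of part (a) of Theorem 1

Let $u=(\log n)^{2/\alpha}$ and $X_k^\circ=X_k\mathbb 1\{|X_k|\le u\}$. Note that $L=O(n^\zeta)=o(n)$. All sample bounds below hold together with overwhelming probability.

**Step 1: the response.** By Conditions 1–2, $|X_{ij}|\le u$ for all $i$ and $j\in\mathcal M$, and $\max_i|\varepsilon_i|\le(\log n)^{2/\alpha_2}$. Hence $\max_i|y_i|\le s$ for a nonrandom $s\lesssim n^\xi$. The variable $Y^4\mathbb 1\{|Y|\le s\}$ has bounded mean and is at most $s^4$. Since $4\xi<1$, Bernstein's inequality gives $P_nY^4\le C$.

**Step 2: the truncated columns.** We claim that, for $d\in\{0,1,2,4\}$ and $r\in\{0,1,2\}$,
$$
\max_k\big|P_n\{(X_k^\circ)^dY^r\}-E(X_k^dY^r)\big|\lesssim(L/n)^{1/2}. \tag{A.1}
$$
Both $EY^{2r}$ and $P_nY^{2r}$ are bounded. Discarding values of $|Y|^r$ above $(n/L)^{1/2}$ therefore changes the sample and population means of $(X_k^\circ)^dY^r$ by $\lesssim(L/n)^{1/2}$.

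The remaining variable has variance $\lesssim1$ and magnitude $\lesssim(n/L)^{1/2}$. By Bernstein's inequality, its sample mean has error $\lesssim(L/n)^{1/2}$ except with probability $2e^{-L}$. A union bound applies because $pe^{-L}=e^{-(\log n)^2}$. Finally, replacing $X_k^\circ$ by $X_k$ in the expectation costs $O(1/n)$, by the Cauchy–Schwarz inequality and Condition 2. This proves (A.1).

The right side of (A.1) is smaller than $n^{-\kappa}$ by a power of $n$. The columns in $\mathcal M$ are unchanged by truncation and $\mathrm{var}(X_k^2)\ge c$, so their estimated utilities have errors $o(n^{-\kappa})$. Condition 3 gives $\mathcal A\subset\widehat{\mathcal A}$ and $\mathcal B\subset\widehat{\mathcal B}$.

**Step 3: the large entries.** Put $t_j=\max\{u,(2c_1L/j)^{1/\alpha}\}$. The $j$th largest absolute entry of a given column exceeds $t_j$ with probability at most
$$
\big(nc_1e^{-t_j^\alpha/c_1}\big)^j\le e^{-jt_j^\alpha/(2c_1)}\le e^{-L}.
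$$
Take a union bound over ranks and columns. Each column then has at most $L$ entries exceeding $u$ in magnitude.

Divide those entries into $O(\log n)$ groups with ranks in $[m,2m)$, for $m=1,2,4,\dots$ and $m\le L$. Such a group $G$ has at most $m$ members, and
$$
|X_{ik}|\le C(L/m)^{1/\alpha},\qquad i\in G. \tag{A.2}
$$
This remains true when $\alpha$ is replaced by $\alpha'$ or $\alpha''$.

**Step 4: the interaction utilities.** Write $X_k^2=V^\circ+V'$ with $V^\circ=(X_k^\circ)^2$, and put $v^2=P_n(V')^2$. We have $V^\circ V'=0$ and $P_nV'\le(L/n)^{1/2}v$. By (A.1),
$$
\mathrm{var}_n(X_k^2)=\mathrm{var}_n(V^\circ)+v^2-(P_nV')^2-2(P_nV^\circ)(P_nV')\ge c(1+v^2). \tag{A.3}
$$
Let $W=Y^2-P_nY^2$, so that $|W_i|\le s^2$ and $P_nW^2\le C$. Then
$$\mathrm{cov}_n(X_k^2,Y^2)=\mathrm{cov}_n(V^\circ,Y^2)+P_n(V'W).$$

Put $a=\alpha'/2$. After division by $\{\mathrm{var}_n(X_k^2)\}^{1/2}$, a group $G$ contributes at most $C\min(A_1,A_2,A_3)$ in magnitude to the last term, where
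$$
A_1=(L/m)^{1/a}s^2\frac mn,\qquad A_2=(L/m)^{1/a}\Big(\frac mn\Big)^{1/2},\qquad A_3=s^2\Big(\frac mn\Big)^{1/2}.
$$
The first two bounds use (A.2) and $\sum_G|W_i|\le\min\{ms^2,C(mn)^{1/2}\}$. The third uses $n^{-1}\sum_GV_i'\le v(m/n)^{1/2}$ and (A.3).

A minimum is at most any weighted geometric mean. If $a\le1$, give weight $a/(2-a)$ to $A_1$ and the rest to $A_3$. If $a>1$, give weight $2/a-1$ to $A_1$ and the rest to $A_2$. In both cases $m$ cancels, leaving
$$
\min(A_1,A_2,A_3)\le\begin{cases}s^2(L/n)^{1/(2-a)},&a\le1,\\ s^{4/a-2}(L/n)^{1/a},&a>1.\end{cases}
$$
Since $\zeta<\zeta_1$, this is smaller than $n^{-\kappa_1}$ by a power of $n$. Summing over groups gives, uniformly in $k$,
$$|\widehat\omega_k|\le C|\omega_k|+o(n^{-\kappa_1}).$$

**Step 5: the main effect utilities.** By (A.2) and Hölder's inequality, a group contributes to $|\widehat\omega_k^*|$ at most
$$C(L/m)^{1/\alpha''}\min\{sm/n,\ (m/n)^{3/4}\}.$$
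For $\alpha\le1$, this is at most $CL^{1/\alpha}s/n$. For $\alpha>1$, giving weight $4/\alpha''-3$ to the first term bounds it by $Cs^{4/\alpha''-3}(L/n)^{1/\alpha''}$. Since $\zeta<\zeta_2$, summing over groups and using (A.1) gives $\max_k|\widehat\omega_k^*-\omega_k^*|=o(n^{-\kappa_2})$.

Consequently $|\omega_k|\ge cn^{-\kappa_1}$ on $\widehat{\mathcal A}$ and $|\omega_k^*|\ge cn^{-\kappa_2}$ on $\widehat{\mathcal B}$. Lemma 1 yields the size bounds in $\mathcal E$. ∎

### A.2. Proof of part (b) of Theorem 1

If $\zeta^*=1-2\kappa$, apply Theorem 2(b), whose proof does not use Theorem 1. Otherwise one of the following holds.

- $\zeta^*=\zeta_1<1-2\kappa_1$. Then $\alpha<4$ and $\xi>0$. If $\alpha>2$, then also $2\xi>\kappa_1$.
- $\zeta^*=\zeta_2<1-2\kappa_2$. Then $\alpha<4/3$. If $\alpha>1$, then also $\xi>\kappa_2$.

**Step 1: the model.** Let $s\asymp n^\xi$ be odd. Let $S,S',\varepsilon$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Independently, let $(\sigma_1,\dots,\sigma_s)$ equal $(1,\dots,1)$ with probability $s^{-4}$, and $(1,-1,1,\dots,1)$ otherwise.

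Set $X_j=\sigma_jS$ for $j\le s$ and $X_{s+1}=S'$. The other covariates are independent of these variables and of one another. Their density is $g(t)\propto\exp(-|t/\sigma|^\alpha)$, with $\sigma$ chosen to give variance one. Take
$$
Y=\sum_{j\le s}X_j+\varepsilon\quad\text{if }\xi=\xi_2,\qquad\qquad Y=X_{s+1}\sum_{j\le s}X_j+\varepsilon\quad\text{otherwise}.
$$

The sum $D=\sum_j\sigma_j$ satisfies $D\ge1$ and $ED^4\le2$, so $EY^4=O(1)$. In the first model, $|\omega_j^*|=|E(\sigma_jD)|\ge1/2$ on $\mathcal B$. In the second, $\omega_k=(4/5)^{1/2}ED^2$ on $\mathcal A$. Thus Conditions 1–3 hold for $c_2\le1/4$, and $\lambda,\lambda_*\le s$.

**Step 2: false positives.** We have $P(Y\ge s)\ge cs^{-4}$ and $n/s^4\to\infty$. With probability tending to one, at least $c_0n/s^4$ responses are at least $s$, for a constant $c_0>0$. Also $P_nY^4\le C$, as in Step 1 of A.1.

Condition on such responses, and fix a set $G$ of $m\le c_0n/s^4$ indices with $y_i\ge s$. For $k>s+1$ and $x\ge1$, consider the event that $X_{ik}\in[x,2x]$ for all $i\in G$, and
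$$
\Big|\sum_{i\notin G}X_{ik}y_i\Big|+\Big|\sum_{i\notin G}(X_{ik}^2-1)(y_i^2-P_nY^2)\Big|\le Cn^{1/2},\qquad\sum_{i\notin G}X_{ik}^4\le Cn .
$$
By independence and the inequalities of Chebyshev and Markov, its probability is at least $\frac12\exp(-Cmx^\alpha)$. On this event,
$$
\widehat\omega_k^*\ge\frac{mxs}n-Cn^{-1/2},\qquad
\widehat\omega_k\ge\frac{mx^2s^2/(4n)-Cn^{-1/2}}{(C+16mx^4/n)^{1/2}}. \tag{A.4}
$$
The second bound applies when $s,x\to\infty$ and its numerator is positive. Choose $m$ and $x$ as follows.

| Case | $m$ | $x$ |
|---|---|---|
| $\zeta^*=\zeta_1,\ \alpha\le2$ | $\lfloor c_0n^{1-2\kappa_1}/s^4\rfloor$ | $sn^{\kappa_1/2}$ |
| $\zeta^*=\zeta_1,\ \alpha>2$ | $\lfloor c_0n/s^4\rfloor$ | $sn^{-\kappa_1/2}$ |
| $\zeta^*=\zeta_2,\ \alpha\le1$ | $1$ | $n^{1-\kappa_2}/s$ |
| $\zeta^*=\zeta_2,\ \alpha>1$ | $\lfloor c_0n/s^4\rfloor$ | $s^3n^{-\kappa_2}$ |

In every row, $m\ge1$, $x\to\infty$ and $mx^\alpha\asymp n^{\zeta^*}$. By (A.4), $\widehat\omega_k\ge cn^{-\kappa_1}$ in the first two rows and $\widehat\omega_k^*\ge cn^{-\kappa_2}$ in the last two. The constant $c$ does not depend on $c_2$, so we may take $c_2\le c$.

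Given the responses, the $p-s-1$ remaining variables are then retained independently, each with probability at least $\frac12\exp(-Cn^{\zeta^*})=p^{-o(1)}$. More than $p^{1/2}$ of them are retained with probability tending to one. ∎

### A.3. Proof of Theorem 2

**Part (a).** Fix $k$ and one block, of size $m\asymp n/L$. The variables $X_k^2$, $X_k^4$, $Y^2$ and $X_kY$ have bounded variances. So does $X_k^2Y^2$ when $\rho_n=1$.

Otherwise, truncate $X_k$ at $(4c_1\log n)^{1/\alpha}$ in this last product. The block is changed with probability $O(n^{-3})$, and the expectation is changed by $O(1/n)$ by Hölder's inequality. The truncated product has variance $O(\rho_n^2)$.

Chebyshev's inequality now puts all five block means within $C\rho_nm^{-1/2}=o(1)$ of their expectations with probability at least $3/4$. Both utilities are Lipschitz functions of these means near the expectations, uniformly in $k$. Their errors are therefore of the same order.

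By Hoeffding's inequality, at least half of the blocks fail with probability at most $e^{-J/8}\le e^{-L}$. A union bound over $k$ proves (3). Condition 3 and Lemma 1 then give $\mathcal E$.

**Part (b).** Let the pairs $(X_{2j-1},X_{2j})$ be independent copies of $(S,\sigma S)$. Here $S$ is uniform on $[-\sqrt3,\sqrt3]$, and $\sigma$ is an independent sign with mean $1/2$. Add an independent copy of $S$ if $p$ is odd. Then $\lambda,\lambda_*\le2$. Let $\varepsilon$ have density proportional to $\exp(-\cosh t)$, so that Condition 2 holds for all $\alpha,\alpha_2$.

For $j\le p/2$, let $P_j$ be the law of the sample when
$$
Y=1+n^{-\kappa}X_{2j-1}X_{2j}+\varepsilon\quad\text{if }\kappa=\kappa_1,\qquad\qquad Y=1+n^{-\kappa}X_{2j}+\varepsilon\quad\text{otherwise}.
$$
In the first case, for $k\in\{2j-1,2j\}$,
$$\mathrm{cov}(X_k^2,Y^2)=n^{-\kappa}\mathrm{var}(S^2)+n^{-2\kappa}\mathrm{cov}(S^2,S^4)\ge n^{-\kappa}\mathrm{var}(S^2).$$
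In the second case, $\omega^*_{2j}=n^{-\kappa}$. Thus Condition 3 holds for $c_2\le1/4$.

Let $P_0$ correspond to $Y=1+\varepsilon$. The Kullback–Leibler divergence of $\varepsilon+d$ from $\varepsilon$ equals $(\cosh d-1)E\cosh\varepsilon$. Hence $\mathrm{KL}(P_j\|P_0)\le Cn^{1-2\kappa}$.

The events $F_j=\{2j\in\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le p^{1/2}\}$ satisfy $\sum_jP_0(F_j)\le p^{1/2}$. Some $j$ therefore has $P_0(F_j)\le3p^{-1/2}$. The data processing inequality, applied to the indicator of $F_j$, gives
$$
P_j(F_j)\le\frac{Cn^{1-2\kappa}+\log2}{\log(p^{1/2}/3)}\to0 .\qquad∎
$$

### A.4. Proof of Theorem 3

In both cases, with probability tending to one, $\mathcal V\subset\mathcal S$, no entry of a column in $\mathcal M$ is clipped, and $\max_i|\varepsilon_i|\le b\le B$. We work on this event and on the events of Lemma 3 for $K$ and $K'$. That lemma is uniform over all dictionaries, so $\mathcal S$ may depend on the data.

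**Step 1: the fitted envelope.** Give $\boldsymbol\theta$ its true values on the dictionary for $[\mathcal S]$. Let $a_j$ be half the sum of $|\gamma_{k\ell}|$ over the pairs in $\mathcal I\setminus[\mathcal S]$ that contain $j$. This point is feasible, and every expression in braces in $\Phi$ is at most $B$. Hence $\min\Phi\le3B/2$.

Between two feasible points, each such expression changes by at most $2(R+B)U^2$. The second derivative of $\Phi$ along the segment is $\eta$ times a variance of these changes, so it is at most $4\eta(R+B)^2U^4$. Lemma 2 gives $\Phi(\widehat{\boldsymbol\theta},\widehat{\mathbf a})\le2B$.

It follows that no observation belongs to
$$
F=\Big\{|Y-\widehat{\boldsymbol\theta}^T\mathbf z|>\sum_j\widehat a_j\bar X_j^2+2B\Big\}.
$$
Both fitted vectors have at most $K$ nonzero entries. By Lemma 3, a new observation satisfies
$$P(F)\le CK\log(np)/n. \tag{A.5}$$

**Step 2: every interaction meets $\mathcal S\cup\widehat{\mathcal C}$.** Put $c_3=\{\int\phi(|u|)du\}^2$ and $c_4=6+2/c_3$. Define
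$$t=(c_4c_*)^{1/2}(\log n)^{1/\alpha}\ \text{ in case (a)},\qquad t=(c_4B/\mu)^{1/2}\ \text{ in case (b)}.$$
In both cases $|\gamma_{k\ell}|t^2\ge c_4B$ on $\mathcal H$. Also $2t\le U$; in case (b) this follows from $\xi+\kappa_0<1/q$.

Suppose that $(k,\ell)\in\mathcal I$ does not meet $\mathcal S\cup\widehat{\mathcal C}$. Then $(k,\ell)\in\mathcal H$, its fitted coefficient is zero, and $\widehat a_k\bar X_k^2+\widehat a_\ell\bar X_\ell^2\le2B$.

Condition 4 gives $c_3E_{\nu_{k\ell}}X_j^2\le1$ for $j\ne k,\ell$. By Markov's inequality,
$$\sum_{j\ne k,\ell}\widehat a_j\bar X_j^2\le2B/c_3$$
on a set of $\nu_{k\ell}$-probability at least $1/2$. For each point of this set, Lemma 4 gives a subset of $[-2t,2t]^2$, of area at least $t^2$, on which $|f-\widehat{\boldsymbol\theta}^T\mathbf z|\ge c_4B$.

Independently, $|\varepsilon|\le B$ with probability at least $1/2$. These events together imply $F$, because $(c_4-1)B>(4+2/c_3)B$. Thus
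$$P(F)\ge t^2\phi(2t)^2/4. \tag{A.6}$$

In case (a), put $\delta=(1-2\xi-\zeta)/2>0$. The bound in (A.5) is $\lesssim n^{-2\delta}$, while that in (A.6) exceeds $n^{-\delta}$ when $c_*$ is small. In case (b), the bound in (A.5) is $\lesssim n^{4(1+\xi)/q+\zeta-1}$, while that in (A.6) is at least $ct^{-2q}\gtrsim n^{-q(\xi+\kappa_0)}$. Both cases give a contradiction. Hence $\mathcal I\subset[\mathcal S\cup\widehat{\mathcal C}]$.

**Step 3: selection.** The true coefficient vector is now feasible for the first least squares fit. Denote the fitted function by $\widehat f$. Lemma 2, with $\Gamma=8R^2U^4$, bounds the optimization error by $16\mu^2/\log n$. Expanding the squared residuals gives
$$
P_n(\widehat f-f)^2\le4R\|P_n(\varepsilon\mathbf z)\|_\infty+16\mu^2/\log n,
$$
where $\mathbf z$ may be taken to contain all pairs.

The variable $\varepsilon\mathbb 1\{|\varepsilon|\le b\}$ has mean $O(1/n)$ and is independent of $\mathbf z$. Hoeffding's inequality therefore gives
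$$\|P_n(\varepsilon\mathbf z)\|_\infty\le CbU^2\{\log(np)/n\}^{1/2}$$
with probability tending to one. In both cases, the restriction on $\zeta$ yields $P_n(\widehat f-f)^2=o(\mu^2)$ and $K'\log(np)=o(n)$. By Markov's inequality and Lemma 3,
$$P(|\widehat f-f|>\mu/4)=o(1). \tag{A.7}$$

If some interaction coefficient had error at least $\mu/2$, then Lemma 4 with $t=1$ and Condition 4 would bound this probability below by $\phi(2)^2$. All such errors are therefore below $\mu/2$, and $\widetilde{\mathcal I}=\mathcal I$.

The same argument gives (A.7) for the last fit. For $j\notin\mathcal A$, neither $f$ nor this fit has an interaction involving $j$. Apply Lemma 4 to $j$ and any other index, with $r_1=\beta_j-\widehat\beta_j$. It gives $|\widehat\beta_j-\beta_j|<\mu/2$, and hence $\widetilde{\mathcal M}=\mathcal M$. ∎

### A.5. Proof of Theorem 4

Let $g$ be the density in A.2. For a vector $\mathbf v$ of even length, write $Q(\mathbf v)=\sum_jv_{2j-1}v_{2j}$.

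**Step 1: prescribing $Q$ without changing the marginals.** Let $|\delta|\le1$, and let $\Lambda$ be uniform on $[-2,-1]\cup[1,2]$. The quadruple
$$\big(\Lambda,\ (2+\delta)/\Lambda,\ \Lambda,\ -2/\Lambda\big)$$
has $Q=\delta$. Permute it by a uniformly chosen element of $\{\mathrm{id},(12)(34),(13)(24),(14)(23)\}$. This preserves $Q$ and gives all four coordinates the same symmetric density $g_\delta$, which is at most $2$ and is supported on $[-3,3]$.

Fix an integer $r\ge2$ with $rg\ge2$ on $[-3,3]$. If $W$ has density $(rg-g_\delta)/(r-1)$, then $(W,W,W,-W)$ has $Q=0$. Concatenate $r$ independently drawn quadruples, with one of the first kind at a uniformly chosen position and the rest of the second kind. The result has $Q=\delta$, and every coordinate has density $g$.

Now concatenate $m$ independent copies with $\delta=d/m$. For each $|d|\le m$, this defines a law $\Pi_d$ on $\mathbb R^{4rm}$ under which $Q=d$ and all marginals are $g$.

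**Step 2: the design.** Set $h_0=6r$, $h=6rm$ and $T=m/3$. Divide the first $2h$ coordinates into three consecutive parts of equal length. Choose one part uniformly at random and call it $\mathbf V$. Call the union of the other two $\mathbf Z$.

Draw the coordinates of $\mathbf Z$, and all coordinates beyond $2h$, independently from $g$. Independently, draw $Y^\circ$ uniformly from $[-2T,2T]$. Finally, draw $\mathbf V$ from $\Pi_d$, where
$$d=Y^\circ-Q(\mathbf Z)\,\mathbb 1\{|Q(\mathbf Z)|\le T\}\in[-m,m].$$
Given $Y^\circ$, each coordinate has density $g$. Thus the covariate part of Condition 2 holds, and each single covariate is independent of $Y^\circ$.

Given $\mathbf Z$, the variable $d$ is uniform on an interval of length $4T$ containing $[-T,T]$. The conditional law of $\mathbf V$ is therefore at least one half of the fixed law $(2T)^{-1}\int_{-T}^T\Pi_v\,dv$. For any two indices, some part contains neither, and that part is chosen with probability $1/3$. Condition 4 follows with $\phi=g/\sqrt6$, and hence with a smaller function $c\exp(-t^\alpha/c)$. This proves (a).

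**Step 3: coupling.** On the event $|Q(\mathbf Z)|\le T$, the response equals $Y'=\gamma Y^\circ+\varepsilon$. The variable $Q(\mathbf Z)$ is a sum of $4rm$ independent centered products, each with tails at most $C\exp(-ct^{\alpha/2})$. By Lemma 5,
$$P(|Q(\mathbf Z)|>T)\le C\exp(-cm^{\alpha/2})\le n^{-2}$$
when the constant in the lower bound on $h$ is large enough. We may thus replace all $n$ responses by their versions $Y'$, at a cost of $1/n$ in probability.

**Step 4: exchangeability.** Fix $j\in\mathcal M$, and run the procedure with the new responses on column $j$ and the $p-2h$ unimportant columns. Given the responses, these columns are independent and identically distributed. By symmetry, $j$ is selected within $N$ steps with probability at most $N/(p-2h+1)\le2N/p$.

Suppose that the run on all columns selects an important variable, and let $j$ be the first one. With the same ordering for ties, the restricted run for $j$ makes the same choices up to that step, so it also selects $j$. A union bound over the $2h$ important variables proves (b). ∎

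## Appendix B: Technical lemmas

The first lemma is the counting argument used by FKLL; see also Fan and Song (2010).

**Lemma 1.** *For $\tau>0$,*
$$|\{k:|\omega_k|\ge\tau\}|\le\lambda_*\mathrm{var}(Y^2)/\tau^2,\qquad|\{j:|\omega_j^*|\ge\tau\}|\le\lambda\,\mathrm{var}(Y)/\tau^2 .$$

**Proof.** For $\mathbf c=\mathrm{cov}(\mathbf x,Y)$, we have $\|\mathbf c\|_2^2=\mathrm{cov}(\mathbf c^T\mathbf x,Y)\le\|\mathbf c\|_2\{\lambda\,\mathrm{var}(Y)\}^{1/2}$. This gives the second bound. For the first, use the standardized squares and $Y^2$. ∎

**Lemma 2** (Frank and Wolfe, 1956; Jaggi, 2013). *Let $\Phi$ be smooth and convex on a polytope. Suppose that its second derivative along every segment, parametrized by $[0,1]$, is at most $\Gamma$. Put $\mathbf v_{k+1}=\mathbf v_k+2(\mathbf s_k-\mathbf v_k)/(k+2)$ for $k\ge0$, where the vertex $\mathbf s_k$ minimizes $\mathbf s^T\nabla\Phi(\mathbf v_k)$. Then $\Phi(\mathbf v_K)-\min\Phi\le2\Gamma/(K+2)$ for $K\ge1$.*

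**Proof.** Convexity and Taylor's formula show that the errors satisfy $e_{k+1}\le ke_k/(k+2)+2\Gamma/(k+2)^2$. The claim follows by induction. ∎

**Lemma 3.** *Let $\mathbf z$ be the dictionary for all pairs. Consider the events*
$$F=\Big\{|T-\boldsymbol\theta^T\mathbf z|>\sum_ja_j\bar X_j^2+d\Big\},$$
*where $T$ is $Y$ or $f(\mathbf x)$, $d$ is real, and $\boldsymbol\theta,\mathbf a$ each have at most $K$ nonzero entries. With probability at least $1-1/n$, all such events satisfy $P(F)\le2P_n(F)+CK\log(np)/n$.*

**Proof.** For a class of events with growth function $G$, Anthony and Shawe-Taylor (1993) proved that
$$
P\Big\{\sup_F\frac{P(F)-P_n(F)}{P(F)^{1/2}}>\epsilon\Big\}\le4G(2n)e^{-n\epsilon^2/4}.
$$
There are at most $2p^{3K}$ choices of $T$ and the supports. For each choice, $F$ is a union of two half-spaces in at most $2K+1$ variables. Sauer's lemma gives $G(2n)\le2p^{3K}(2n+1)^{4K+4}$. Take $\epsilon^2=CK\log(np)/n$ and use $\epsilon P(F)^{1/2}\le\{P(F)+\epsilon^2\}/2$. ∎

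**Lemma 4.** *Let $r(u,v)=r_0+r_1u+r_2v+r_{12}uv$. Then $|r|\ge\max(|r_{12}|t^2,|r_1|t)$ on a subset of $[-2t,2t]^2$ of area at least $t^2$. If $2t\le U$, this applies to $f-\boldsymbol\theta^T\mathbf z$ as a function of $(X_k,X_\ell)$ with the other covariates fixed, and then $r_{12}=\gamma_{k\ell}-\theta_{k\ell}$.*

**Proof.** For $(u,v)\in[t,2t]^2$, both $r_{12}uv$ and $r_1u$ are signed averages of the four values $r(\pm u,\pm v)$. The largest of these values in magnitude therefore satisfies the bound. Reflections preserve area, which proves the first claim. The second holds because neither coordinate is clipped on the square. ∎

**Lemma 5** (Hao and Zhang, 2014, Lemma B.4). *Let $W_1,\dots,W_N$ be independent and centered, with $E\exp(c|W_i|^a)\le C$ for some $0<a\le1$. There are $c',C'>0$, depending only on $a,c,C$, such that*
$$P\Big(\Big|\sum_iW_i\Big|>N\epsilon\Big)\le C'\exp(-c'N^a\epsilon^2),\qquad0<\epsilon\le1 .$$
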